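\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\act}{\mathrm{active}}
\newcommand{\Nam}{\mathrm{Bar}}

\begin{document}
\title{A norm in three dimensions for which\\ location with cutoff is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of minimizing the sum of the $q$-th powers of the distances to $n$ given points when every term is cut off at a value $C$. M\"uller, Sch\"obel and Schuhmacher reduce it to $O(n^2)$ problems without cutoff for every norm in the plane, and remark that $O(n^k)$ such problems suffice in $\R^k$. We show that for general norms their result ends in dimension two. For every rational $q\ge1$ we construct one polynomial-time computable norm on $\R^3$, arbitrarily close to the Euclidean norm, for which it is NP-hard to compute the optimal value to an accuracy given in binary. If repeated points are allowed, this norm admits instances with $2^{\Omega(n)}$ isolated optimal solutions.

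We furthermore show that $O(n^{1+(k-1)/\beta})$ problems without cutoff suffice in fixed dimension $k\geq3$ if the norm has modulus of smoothness of power type $1+\beta$. For norms on $\R^3$ that are given by an oracle, we prove unconditionally that $2^{\Theta(n)}$ queries are needed in general, and that the order $1/\beta$ of the exponent is best possible as $\beta\to0$.
\end{abstract}

\section{Introduction}

Given $n$ points $\cA$ in $\R^k$, a norm $\|\cdot\|$, an exponent $q\ge1$ and a cutoff $C>0$, the \emph{barycenter problem with cutoff} asks for
\begin{equation}\label{eq:problem}
 \min_{x\in\R^k}\ \sum_{a\in\cA}\min\{\|x-a\|^q,\,C\}.
\end{equation}
The problem is not convex, but each of its optimal solutions is an ordinary barycenter of the points that are not cut off. It can therefore be solved by going through all $2^n$ subsets of $\cA$. The question is how many of them can be skipped.

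Drezner, Mehrez and Wesolowsky \cite{DMW} showed that $O(n^2)$ subsets suffice for the $\ell_1$ and $\ell_2$ distances in the plane. M\"uller, Sch\"obel and Schuhmacher \cite[Theorem~6]{MSS} extend this to all planar norms and all $q\geq 1$. In the remark following that theorem they state the bound $O(n^k)$ for $\R^k$, without restricting the norm. Problem \eqref{eq:problem} would then be at most polynomially harder than the problem without cutoff in every fixed normed space of finite dimension.
\medskip

We prove that this is false in $\R^3$. For each $q\ge1$ there is a single norm, as close to the Euclidean one as we wish, for which \eqref{eq:problem} can have $2^{\Omega(n)}$ isolated optimal solutions, all belonging to different subsets. These instances contain repeated points. For rational $q$ the norm can be evaluated in polynomial time, so the problem without cutoff can be solved up to an error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. With cutoff the same task is NP-hard, even for distinct points. If the norm is accessible only through an oracle, then $2^{\Omega(n)}$ queries are necessary, even if one query may solve a whole problem without cutoff.
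\medskip

The bound $O(n^k)$ can be recovered under a smoothness assumption. If the modulus of smoothness has power type $1+\beta$, where $0<\beta\le1$, then $O(n^{1+(k-1)/\beta})$ subsets suffice for fixed $k\ge3$. For $\beta=1$ this is the bound stated in \cite{MSS}. For $k=3$ and $\beta\le1/96$ our construction gives a lower bound of $\Omega(n^{1/(24\beta)-4})$ oracle queries. Hence the exponent has to grow like $1/\beta$, although the dimension stays the same.
\medskip

Section~\ref{sec:problem} fixes the notation and reviews the literature. In Section~\ref{sec:norms} we build norms and instances whose optimal solutions lie on a parabola, and in Section~\ref{sec:words} we shape the objective function along this parabola. Section~\ref{sec:fixed} contains the results for a fixed norm. Smooth norms are treated in Section~\ref{sec:smooth} and the oracle bounds in Section~\ref{sec:oracle}. We close with a summary and some open questions.

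\section{The barycenter problem with and without cutoff}\label{sec:problem}

Throughout, $q\ge1$ is fixed, and constants may depend on it. We write $|\cdot|$ for the Euclidean norm. As in the examples of \cite{MSS}, points may be repeated; they are counted with multiplicity. For $S\subseteq\cA$ the problem $(\Nam(S))$ is to minimize the convex function
\[ f(x,S):=\sum_{a\in S}\|x-a\|^q . \]
Its optimal value is $\cZ^*(S)$. We refer to \eqref{eq:problem} as $(\Nam_C)$ and denote its objective function by $f_C$, its optimal value by $\cZ_C^*$ and its set of optimal solutions by $\cX_C^*$. Let $\act(x):=\{a\in\cA:\|x-a\|^q\le C\}$. Then
\begin{equation}\label{eq:subsets}
 f_C(x)=\min_{S\subseteq\cA}\ \bigl(f(x,S)+C\,(n-|S|)\bigr),
\end{equation}
and the minimum is attained at $S=\act(x)$. Consequently every $x\in\cX_C^*$ solves $(\Nam(\act(x)))$, see \cite[Lemma~5]{MSS}. The model of \cite{MSS} also offers an \emph{empty barycenter} at cost $\alpha nC$ for a given $\alpha>0$. It is optimal if and only if $\alpha nC\le\cZ_C^*$.

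\subsubsection*{Related work}

Minimizing a sum of truncated convex functions is NP-hard \cite{LJ,BAB}, and so is the geometric median problem with outliers \cite{She}. In these reductions the dimension grows with the instance. In dimensions one and two, Liu and Jiang \cite{LJ} give polynomial algorithms when the truncation boundaries intersect boundedly often. We know of no earlier NP-hardness result for \eqref{eq:problem} in a fixed dimension.

It is known that the geometry of balls changes between dimensions two and three, see Icking et al.\ \cite{IKLM}. Closest to our construction is an example of Nasz\'odi and Taschuk \cite[Example~4]{NT}. By selecting points on a paraboloid they obtain a convex body in $\R^3$ whose translates cut out all subsets of arbitrarily large finite sets. Thus counting the sets $\act(x)$ cannot give a polynomial bound for general convex distance functions. We share with them the idea of storing information in small changes of a curved surface.

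A large number of active sets does not by itself make optimization hard. For any convex body in $\R^k$, only $O(n^k)$ of the subsets covered by translates are maximal, by the lexicographic argument in \cite[Section~8.1]{Mat}. Likewise, Theorem~\ref{thm:smooth} below holds however many active sets there are. Our task is to make exponentially many subsets \emph{optimal}.

\section{Confining the barycenter to a parabola}\label{sec:norms}

We write $v=(y,z,t)\in\R^3$, denote the unit vectors by $e_1,e_2,e_3$, and identify linear functionals with vectors. The parabola is
\[ \gamma(y):=(y,-y^2,0). \]
Fix $0<\rho\le\frac1{10}$. With $\lambda_s(v):=t+\rho(z+4sy-2s^2t)$ we define the norm
\[
 \|v\|_0:=\max\Bigl\{(1-\rho)|v|,\ \ |z|+\rho|t|,\ \ |t-\rho z|,\ \ \max_{|s|\le1/4}|\lambda_s(v)|\Bigr\}.
\]
Its unit sphere has creases through $\pm e_2$ and $\pm e_3$, which will hold the barycenter on $\gamma$. We modify the norm away from these creases.

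\begin{de}\label{de:patch}
A \emph{patch} $(p,\delta,h)$ consists of
\begin{itemize}
\item a direction $p=(0,p_2,p_3)=(0,\cos\varphi,\sin\varphi)$ with $\frac\pi4\le\varphi\le\frac\pi4+\frac1{100}$,
\item a width $0<\delta\le\rho/100$,
\item a $C^2$ function $h:\R\to\R$ with $|h''|\le1$ that vanishes outside $[-\delta/2,\delta/2]$.
\end{itemize}
With $H(s):=p_2s^2+h(s)$, the functionals of the patch are
\[
 \mu_s(v):=\langle p,v\rangle+H'(s)\,y+\frac{H(s)-sH'(s)}{4p_3}\,t,\qquad |s|\le\delta .
\]
A finite or countable family of patches is \emph{compatible} if any two members satisfy $\max\{\delta,\delta'\}\le|p-p'|^2/100$. The \emph{norm of the family} is the supremum $\|v\|$ of $\|v\|_0$ and of the values $|\mu_s(v)|$ over all functionals of all its patches.
\end{de}

\begin{lemma}\label{lem:norm}
The norm of a compatible family has the following properties.
\begin{itemize}
\item[(i)] $(1-\rho)|v|\le\|v\|\le(1+\rho)|v|$ for all $v$.
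\item[(ii)] $\|\gamma(y)+e_3\|=1+\rho y^2$ and $\|\gamma(y)\pm e_2\|=1\mp y^2$ for $|y|\le\rho$.
\item[(iii)] $\|\gamma(y)+4p\|=4+h(y)$ for every patch $(p,\delta,h)$ of the family and $|y|\le\delta$.
\item[(iv)] For a given patch and $t\ne0$ let $s_v:=4p_3y/t$. Then $\max_{|s|\le\delta}|\mu_s(v)|$ is attained at $s=\pm\delta$ or at $s=s_v$. The value $\|v\|$ depends on $h$ only through $h(s_v)$. For $t=0$ the maximum is attained at $s=\pm\delta$ and does not depend on $h$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $0.69\le p_2,p_3\le0.72$, so $H''>0$. From $|h'|\le\delta/2$ and $|h|\le\delta^2/8$ we get $|H'(s)|\le2\delta$ and $|H(s)-sH'(s)|\le3\delta^2$ for $|s|\le\delta$. Hence
\begin{equation}\label{eq:close}
 |\mu_s-p|\le3\delta .
\end{equation}

(i) All functionals involved have Euclidean length at most $1+\rho$.

(ii) At $v=\gamma(y)+e_3$ we have $t-\rho z=1+\rho y^2$ and $0<\lambda_s(v)=1+\rho y^2-2\rho(y-s)^2$. The first two terms of $\|v\|_0$ are at most $1$. At $v=\gamma(y)\pm e_2$ we have $t=0$ and $|z|=1\mp y^2$. Here $(1-\rho)|v|\le(1-\rho)(|z|+\rho)\le|z|$, and the last two terms of $\|v\|_0$ are at most $\rho(|z|+|y|)<|z|$. At all three vectors, \eqref{eq:close} bounds the absolute value of every patch functional by $0.8$.

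(iii) Let $v=\gamma(y)+4p$. By convexity of $H$,
\[ 0<\mu_s(v)=4-p_2y^2+H(s)+H'(s)(y-s)\le4+h(y), \]
with equality for $s=y$. As $h(y)>-\delta$, it remains to bound all other terms by $4-\delta$. We have $\|p\|_0=1-\rho$ and $|\gamma(y)|\le2\delta$, so $\|v\|_0\le4(1-\rho)+3\delta\le4-\delta$. For a functional $\mu'$ of another patch $(p',\delta',h')$, compatibility and \eqref{eq:close} give
\[ |\mu'(v)|\le4\bigl(1-\tfrac12|p-p'|^2+3\delta'\bigr)+3\delta\le4-\delta . \]

(iv) The derivative of $\mu_s(v)$ with respect to $s$ is $H''(s)\,(y-st/(4p_3))$. It changes sign at most at $s_v$, and nowhere if $t=0$. The functionals $\mu_{\pm\delta}$ do not depend on $h$, and $\mu_{s_v}(v)=\langle p,v\rangle+tH(s_v)/(4p_3)$.
\end{proof}

We now describe the instances. For an integer $J\ge1$ let
\[ C:=4^q,\qquad M:=\lceil5^qJ/\rho\rceil,\qquad M':=\lceil2^qM/\rho\rceil . \]
The \emph{anchors} are $M$ copies of $-e_3$ and $M'$ copies of each of $e_2$ and $-e_2$. By Lemma~\ref{lem:norm}(ii), their total cost at $\gamma(y)$, $|y|\le\rho$, is
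\[ V(y):=M(1+\rho y^2)^q+M'\bigl((1-y^2)^q+(1+y^2)^q\bigr). \]
The function $V$ is even and strictly increasing on $[0,\rho]$. Put $\Lambda:=V''(0)=2q\rho M=\Theta(J)$.

Let $D:=KJ$, where $K\ge100$ is a sufficiently large integer that depends only on $q$, and let $0<\delta\le\rho/D$. We have $|V''(y)-\Lambda|=O(M'y^2)$ and $M'\delta^2=O(1/K^2)$. So we may assume
\begin{equation}\label{eq:small}
 \tfrac12\Lambda\le V''\le2\Lambda\ \text{ on }[-\delta,\delta],\qquad
 M'\bigl((1+\delta^2)^{q-1}-(1-\delta^2)^{q-1}\bigr)\le1 .
\end{equation}

\begin{lemma}\label{lem:pin}
Consider the norm of a compatible family. Let $\cA$ consist of the anchors and of the points $-4p$ for at most $J$ patches of the family, all of width $\delta$. Then $\cX_C^*\subseteq\gamma([-\delta,\delta])$, and every $x\in\cX_C^*$ is the only optimal solution of $(\Nam(\act(x)))$.
\end{lemma}

\begin{proof}
The anchors have norm $1$. If one of them is not active at $x$, then all of them are at distance more than $2$ from $x$, and
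\[ f_C(x)\ge2(M+2M')>M+2M'+4^qJ\ge f_C(0). \]
Thus all anchors are active at every optimal solution. It suffices to show that $F:=f(\cdot,S)$ has a unique minimizer, lying in $\gamma([-\delta,\delta])$, whenever $S\subseteq\cA$ contains all anchors.

By Lemma~\ref{lem:norm}, the function $F\circ\gamma$ is differentiable on $[-\delta,\delta]$ and equals $V$ plus a constant for $|y|\ge\delta/2$. So it attains its minimum on this interval at an interior point $s$. Let $x^*:=\gamma(s)$. For every subgradient $g$ of $F$ at $x^*$, the function $F(\gamma(y))-\langle g,\gamma(y)\rangle$ is minimal at $s$ as well. Therefore
\begin{equation}\label{eq:tangential}
 \langle g,(1,-2s,0)\rangle=0 .
\end{equation}

Let $G$ be a subgradient at $x^*$ of the sum of those terms of $F$ that do not belong to anchors. Then $|G|\le Jq5^{q-1}(1+\rho)\le q5^qJ/4$. The norm of $x^*+e_3$ is attained by both $\lambda_s$ and $(0,-\rho,1)$. The norm of $x^*+e_2$ is attained by both functionals $(0,1,\pm\rho)$, and that of $x^*-e_2$ by both $(0,-1,\pm\rho)$. Hence for all $u,w\in[-1,1]$ the following is a subgradient of $F$ at $x^*$:
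\begin{align*}
 g=G&+Mq(1+\rho s^2)^{q-1}\Bigl(\tfrac{1+u}2\,\lambda_s+\tfrac{1-u}2\,(0,-\rho,1)\Bigr)\\
    &+M'q\Bigl((1-s^2)^{q-1}(0,1,\rho w)+(1+s^2)^{q-1}(0,-1,\rho w)\Bigr).
\end{align*}
The second coordinate of $g$ does not depend on $w$. It is affine in $u$ with slope at least $Mq\rho\ge q5^qJ$, and by \eqref{eq:small} its absolute value at $u=0$ is at most $q5^qJ/4+q$. So it vanishes for some $|u|<1$. For this $u$, the third coordinate is affine in $w$ with slope at least $M'q\rho\ge2^qqM$. Its absolute value at $w=0$ is at most $q5^qJ/4+2^{q-1}qM<2^qqM$, so it vanishes for some $|w|<1$. Now \eqref{eq:tangential} gives $g=0$, and $x^*$ minimizes $F$.

Let $x=(y,z,t)$ be any minimizer of $F$. Then the subgradient inequality of each single term is tight at $x$. As $|u|,|w|<1$, each of the functionals listed above still attains the norm when $x^*$ is replaced by $x$. For $(0,1,\pm\rho)$ this gives $t=0$. Next, $s$ is an interior maximizer of $r\mapsto\lambda_r(x+e_3)=1+\rho(z+4ry-2r^2)$, which gives $y=s$. Finally $1-\rho z=1+\rho(z+2s^2)$ gives $z=-s^2$. Hence $x=x^*$.
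\end{proof}

\section{Shaping the objective function along the parabola}\label{sec:words}

Call a $C^2$ function $\psi$ \emph{admissible} if it vanishes outside $[-\delta/2,\delta/2]$ and $|\psi''|\le\frac12$. Then $|\psi|,|\psi'|\le\delta$, and $h:=(4^q-\psi)^{1/q}-4$ satisfies $|h''|\le|\psi''|+|\psi'|^2\le1$. We call $(p,\delta,h)$ a \emph{patch for $\psi$}. By Lemma~\ref{lem:norm}(iii), the point $-4p$ contributes
\begin{equation}\label{eq:contribution}
 \min\{\|\gamma(y)+4p\|^q,C\}=C-\psi(y)_+ ,\qquad |y|\le\delta,
\end{equation}
to $f_C(\gamma(y))$, where $\psi_+:=\max\{\psi,0\}$. We look for few admissible functions whose positive parts compensate the growth of $V$ exactly at many points and fall short of it elsewhere. We refine tangents of $V$ digit by digit, in a way similar to the sawtooth approximation of the square function in \cite{Yar}.

Fix integers $m\ge1$ and $B\ge2$, and from now on let $J:=2mB$. Put $b_i:=\delta D^{-i}$. Fix a piecewise polynomial $C^2$ function $\zeta:\R\to[0,1]$ with rational data that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. For a word $\pi\in\{0,\dots,B-1\}^i$ of length $|\pi|=i\ge0$ define
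\[
 y_\pi:=\sum_{j=1}^i\pi_jb_j,\qquad
 I_\pi:=\Bigl[y_\pi-\frac{b_i}4,\,y_\pi+\frac{b_i}4\Bigr],\qquad
 \zeta_\pi(y):=\zeta\Bigl(\frac{y-y_\pi}{b_i}\Bigr),
\]
and let $T_\pi$ be the tangent of $V$ at $y_\pi$. We write $\pi l$ for $\pi$ followed by the digit $l$. The numbers $y_\pi$ with $|\pi|=i$ are distinct integer multiples of $b_i$, so the corresponding intervals are disjoint. Since $D\ge8B$, we have $\zeta_\pi=1$ on every $I_{\pi l}$.

\begin{de}
The $m(B-1)$ \emph{digit functions} are
\[
 \psi_{i,l}:=\sum_{|\pi|=i-1}\zeta_\pi\cdot\bigl(T_{\pi l}-T_{\pi(l-1)}\bigr),\qquad 1\le i\le m,\quad 1\le l\le B-1 .
\]
The \emph{reward function} of a map $\chi:\{0,\dots,B-1\}^m\to\{0,1\}$ is
\[ \psi_\chi:=\theta\sum_{|\sigma|=m}\chi(\sigma)\,\zeta_\sigma,\qquad\text{where }\ \theta:=b_m^2/D . \]
\end{de}

\begin{lemma}\label{lem:digits}
\begin{itemize}
\item[(i)] All digit functions and reward functions are admissible.
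\item[(ii)] The function $\Phi:=V(0)+\sum_{i,l}(\psi_{i,l})_+$ satisfies $\Phi\le V$ on $[-\delta,\delta]$, with equality exactly at the $B^m$ points $y_\sigma$ with $|\sigma|=m$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative of $V(r)+V'(r)(y-r)$ with respect to $r$ is $V''(r)(y-r)$. Hence
\begin{equation}\label{eq:tangents}
 T_{\pi l}(y)-T_{\pi(l-1)}(y)=\int_{y_{\pi(l-1)}}^{y_{\pi l}}V''(r)(y-r)\,dr .
\end{equation}

(i) All these functions vanish outside $[-\delta/4,\delta/4]$. Let $|\pi|=i-1$. By \eqref{eq:small}, the affine function \eqref{eq:tangents} has slope at most $2\Lambda b_i$, and on $I_\pi$ its absolute value is at most $\Lambda b_ib_{i-1}$. The summands of $\psi_{i,l}$ have disjoint supports, so $|\psi_{i,l}''|=O(\Lambda b_i/b_{i-1})=O(1/K)$. Likewise $|\psi_\chi''|=O(\theta/b_m^2)=O(1/K)$. Both are at most $\frac12$ for large $K$.

(ii) Let $\Phi_i:=V(0)+\sum_{j\le i}\sum_l(\psi_{j,l})_+$. We show by induction that $\Phi_i=T_\pi$ on $I_\pi$ for all $|\pi|=i$, and that $\Phi_i<V$ on $[-\delta,\delta]$ except at the points $y_\pi$ with $|\pi|=i$. For $i=0$ this holds because $V$ is strictly convex and $V'(0)=0$.

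Assume it for some $i<m$. Outside the intervals $I_\pi$ with $|\pi|=i$ we have $\Phi_{i+1}=\Phi_i<V$. Let $y\in I_\pi$. By \eqref{eq:tangents}, the positive increments of $l\mapsto T_{\pi l}(y)$ precede all other increments. They therefore sum to $\max_lT_{\pi l}(y)-T_{\pi0}(y)$. Since $T_{\pi0}=T_\pi$, we obtain
\[
 \Phi_{i+1}=(1-\zeta_\pi)\,T_\pi+\zeta_\pi\max_lT_{\pi l}\ \le\ \max_lT_{\pi l}\ \le\ V\qquad\text{on }I_\pi .
\]
The last inequality is strict except at the points $y_{\pi l}$. On $I_{\pi l}$ we have $\zeta_\pi=1$, and for $l'\ne l$ it follows from \eqref{eq:small} that
\[ V-T_{\pi l}\le\Lambda\bigl(\tfrac14b_{i+1}\bigr)^2<\tfrac14\Lambda\bigl(\tfrac34b_{i+1}\bigr)^2\le V-T_{\pi l'} . \]
Thus $\Phi_{i+1}=T_{\pi l}$ on $I_{\pi l}$.
\end{proof}

All our lower bounds rest on the next lemma.

\begin{lemma}\label{lem:main}
Consider the norm of a compatible family that contains patches of width $\delta$ for all digit functions and for the reward functions of $\chi_1,\dots,\chi_r$, where $0\le r\le3m$. Let $\cA$ consist of the anchors and of the points $-4p$ of these $m(B-1)+r$ patches. Put $\chi:=\chi_1+\dots+\chi_r$ and $Z_0:=M+2M'+(m(B-1)+r)\,C$. Then $|\cA|=O(mB/\rho^2)$,
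\[
 \cZ_C^*=Z_0-\theta\max_\sigma\chi(\sigma),\qquad
 \cX_C^*=\{\gamma(y_\sigma):\sigma\text{ maximizes }\chi\},
\]
and different optimal solutions have different active sets.
\end{lemma}

\begin{proof}
We have $m(B-1)+r\le J$, so Lemma~\ref{lem:pin} applies. It gives the last claim and allows us to minimize over $\gamma([-\delta,\delta])$. There all anchors are active. Since reward functions are nonnegative, \eqref{eq:contribution} yields
\[ f_C(\gamma(y))=Z_0+\bigl(V(y)-\Phi(y)\bigr)-\theta\sum_{|\sigma|=m}\chi(\sigma)\zeta_\sigma(y). \]
The bracket is nonnegative and vanishes exactly at the points $y_\sigma$. The last sum is at most $\max\chi$ and equals $\chi(\sigma)$ at $y_\sigma$.
\end{proof}

These instances can be padded to any larger size $n$ with points at distance more than $8$ from each other and from $\cA$. Wherever a new point is active, the cost is at least $(n-1)C>f_C(0)$. So each new point adds $C$ to $\cZ_C^*$ and leaves $\cX_C^*$ unchanged.

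\section{Hardness for a fixed norm}\label{sec:fixed}

We put the patches for all sizes into one norm. Take $B=2$. For each $m\ge1$ let \emph{block $m$} consist of patches for the $m$ digit functions and for the $\binom m2$ reward functions of
\[ \chi_{ij}(\sigma):=|\sigma_i-\sigma_j|,\qquad 1\le i<j\le m . \]
In block $m$ we use $J=4m$, $D=4Km$ and the width $\delta:=10^{-8}\,4^{-m^3}\rho/D$. Number all patches by $\nu=1,2,\dots$, block after block, so that $m\le\nu\le m^3$ in block $m$. Patch $\nu$ gets the angle $\varphi_\nu:=\frac\pi4+2^{-\nu}/100$. Its direction has distance at least $2^{-\nu}/400$ from all other directions, so the family is compatible. We denote its norm by $\|\cdot\|_{q,\rho}$. By Lemma~\ref{lem:norm}(i) it lies between $(1-\rho)|\cdot|$ and $(1+\rho)|\cdot|$.

\begin{theo}\label{thm:many}
Let $q\ge1$ and $0<\rho\le\frac1{10}$. There is $c>0$ such that for all large $n$ some instance of $(\Nam_C)$ with $n$ points in $(\R^3,\|\cdot\|_{q,\rho})$, not all distinct, has a finite set of at least $2^{cn}$ optimal solutions. Their active sets are pairwise different.
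\end{theo}

\begin{proof}
Lemma~\ref{lem:main} with $r=0$, applied to block $m$, gives $O(m/\rho^2)$ points with exactly $2^m$ optimal solutions. Take the largest $m$ for which there are at most $n$ points, and pad the instance.
\end{proof}

\begin{theo}\label{thm:np}
Fix rational numbers $q\ge1$ and $0<\rho\le\frac1{10}$, and consider $(\R^3,\|\cdot\|_{q,\rho})$. Let the input consist of pairwise distinct rational points $\cA$ and rational numbers $\varepsilon,\alpha>0$, all encoded in binary.
\begin{itemize}
\item[(i)] The norm of a rational vector and the value $\cZ^*(\cA)$ of the problem without cutoff can be computed up to an additive error $\varepsilon$ in polynomial time.
\item[(ii)] For $C=1$, computing $\cZ_C^*$ up to an additive error $\varepsilon$ is NP-hard.
\item[(iii)] For $C=1$, deciding whether the empty barycenter is optimal is coNP-hard.
\end{itemize}
\end{theo}

\begin{proof}
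(i) The norm $\|\cdot\|_0$ is explicit. By \eqref{eq:close}, all functionals of the patches with $\nu>b$ are within $2^{-b}$ of $p_\infty:=(0,1,1)/\sqrt2$. Up to an error $2^{-b}|v|$ we may replace them by $p_\infty$. Each of the first $b$ patches belongs to a block $m\le b$, and by Lemma~\ref{lem:norm}(iv) we need $\mu_s(v)$ for at most three values of $s$. Approximations of these values suffice, since $\mu_s(v)$ is $O(|v|)$-Lipschitz in $s$.

To find the word $\pi$ of length $i$ with $s\in I_\pi$, if there is one, round $s/b_i$ to the nearest integer and expand it in base $D$. Then $h(s)$ and $h'(s)$ are given by explicit formulas in rational powers of numbers of polynomial length. So the norm can be evaluated to any accuracy in polynomial time. The convex function $f(\cdot,\cA)$ attains its minimum in a ball of radius $O(\max_a|a|)$, where it can be minimized by the ellipsoid method \cite[Section~4.3]{GLS}.

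(ii) Computing the size of a maximum cut is NP-hard for graphs of maximum degree three \cite{Yan}. Given such a graph on $\{1,\dots,m\}$, apply Lemma~\ref{lem:main} to block $m$ and the at most $3m/2$ maps $\chi_{ij}$ for which $ij$ is an edge. Then $\chi(\sigma)$ is the size of the cut defined by $\sigma$. Divide all points by $4$, so that the cutoff becomes $1$. With $Z_0':=4^{-q}Z_0$ and $\theta':=4^{-q}\theta$, the optimal value is
\[ Z_0'-\theta'\cdot(\text{size of a maximum cut}). \]
Here $n=O(m)$ and $\log(1/\theta')=O(m^3)$.

Each term $\min\{\|x-a\|^q,1\}$ is $2q$-Lipschitz in $a$ with respect to $|\cdot|$. We move every point by at most $\theta'/(20qn)$ so that the points become rational and pairwise distinct. This can be done in polynomial time, and it changes the optimal value by at most $\theta'/10$. For a rational $\varepsilon\in[\theta'/20,\theta'/10]$, an approximation with error $\varepsilon$ then determines the size of a maximum cut.

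(iii) For an integer $1\le w\le3m/2$ choose a rational $\alpha$ such that $\alpha n$ is within $\theta'/10$ of $Z_0'-\theta'(w-\frac12)$. In the instance of (ii) we have $\alpha n\le\cZ_C^*$ if and only if there is no cut of size at least $w$.
\end{proof}

\begin{remark}
Both theorems carry over to every fixed $k>3$ with the norm $(\|v\|_{q,\rho}^2+|v'|^2)^{1/2}$ on $\R^3\times\R^{k-3}$. Indeed, projecting onto $\R^3$ strictly decreases all distances to $\cA$, so all optimal solutions lie in $\R^3$.

Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:np}(ii) cannot hold with $1/\varepsilon$ polynomial in $n$. For $C=1$ every optimal solution is within distance $1$ of a point of $\cA$. Searching a grid of $O(n(n/\varepsilon)^k)$ points therefore achieves the error $\varepsilon$.
\end{remark}

\section{Polynomially many subsets for smooth norms}\label{sec:smooth}

\begin{de}
Let $0<\beta\le1$ and $L>0$. A norm is \emph{$(\beta,L)$-smooth} if
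\[ \|x+u\|+\|x-u\|\le2\|x\|+L\,\|u\|^{1+\beta}\|x\|^{-\beta}\qquad\text{for all $u$ and all $x\ne0$.} \]
\end{de}

This is the usual condition that the modulus of smoothness has power type $1+\beta$. For a suitable $L$, every norm that is $C^2$ away from the origin satisfies it with $\beta=1$. In this section constants may depend on $k,q,\beta,L$ and on the constants of equivalence between $\|\cdot\|$ and $|\cdot|$.

Smoothness keeps the given points away from the sphere of radius $C^{1/q}$ around an optimal solution. For squared Euclidean distances it was observed in \cite{HFS} that no point lies on this sphere. We need a quantitative statement.

\begin{lemma}\label{lem:margin}
For a $(\beta,L)$-smooth norm there is a constant $c>0$ such that every $x\in\cX_C^*\setminus\cA$ and every $b\in\cA$ satisfy
\[ \bigl|\,\|x-b\|-C^{1/q}\bigr|\ge c\,r(x),\qquad\text{where }\ r(x):=\Bigl(\sum_{a\in\cA}\|x-a\|^{-\beta}\Bigr)^{-1/\beta}. \]
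\end{lemma}

\begin{proof}
By scaling we assume $C=1$. Note that $r(x)\le\|x-a\|$ for all $a\in\cA$. Let $s:=c_1r(x)$ for a small constant $c_1\le\frac12$, and let $\eta:=|\,\|x-b\|-1|$. We may assume $\eta\le s$. Put $u:=s(x-b)/\|x-b\|$. By optimality,
\[ f_C(x+u)+f_C(x-u)-2f_C(x)\ge0 . \]
We bound the contribution of each $a\in\cA$ to the left side. Let $d:=\|x-a\|$. If $d\ge1$, the contribution is at most $0$. If $d<1$, we drop the cutoff and expand the $q$-th power at $d$. Since $s\le d/2$, the contribution is at most
\[ qd^{q-1}Ls^{1+\beta}d^{-\beta}+O(d^{q-2}s^2)=O(s^{1+\beta}d^{-\beta}). \]
So the points other than $b$ contribute at most $O(s^{1+\beta}r(x)^{-\beta})=O(c_1^\beta s)$, which is at most $s/2$ for small $c_1$.

For $b$ we use $\|x-u-b\|\le1+\eta-s\le1$ and $\min\{\|x-b\|^q,1\}\ge1-q\eta$. Its contribution is at most $1+(1+\eta-s)-2(1-q\eta)=(2q+1)\eta-s$. It follows that $\eta\ge s/(4q+2)$.
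\end{proof}

\begin{theo}\label{thm:smooth}
Fix $k\ge3$ and a $(\beta,L)$-smooth norm on $\R^k$. From $\cA$ and its pairwise distances one can construct $O(n^{(k-1)/\beta})$ lines with the following property: for every $C>0$ and every $x\in\cX_C^*$, some point $x'$ on one of the lines has $\act(x')=\act(x)$. Hence $(\Nam_C)$ can be solved with $O(n^{1+(k-1)/\beta})$ intersections of a line with a ball and as many problems without cutoff.
\end{theo}

\begin{proof}
Let $d_j(x)$ be the $j$-th smallest distance from $x$ to a point of $\cA$. Below, $j$ runs through the powers of two with $1\le j\le n$.

We first choose sets $\cA_j\subseteq\cA$ by the greedy rule for density nets \cite{CDG}. Assign to each $a\in\cA$ a set of $j$ nearest points of $\cA$. Go through $\cA$ in order of increasing $d_j(a)$, and keep $a$ if its set is disjoint from the sets of the points kept before. Then $|\cA_j|\le n/j$, and each $a\in\cA$ is within $2d_j(a)$ of $\cA_j$. If $a\in\cA$ is nearest to $x\in\R^k$, then $\|x-a\|\le d_j(x)$ and $d_j(a)\le2d_j(x)$. So every $x$ is within $5d_j(x)$ of $\cA_j$.

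Let $\eta_j:=(7j^{3/4}n^{1/4})^{-1/\beta}$. With $c$ from Lemma~\ref{lem:margin}, let $U_j$ be a $(c\eta_j/10)$-net of the unit sphere of size $O(\eta_j^{1-k})$. For every $j$ take all lines through a point of $\cA_j$ with a direction in $U_j$. With $\kappa:=(k-1)/\beta\ge2$, their number is of order at most
\[ \sum_j\frac nj\,\bigl(j^{3/4}n^{1/4}\bigr)^{\kappa}=n^\kappa\sum_j\Bigl(\frac jn\Bigr)^{3\kappa/4-1}=O(n^\kappa). \]

Let $x\in\cX_C^*$. If $x\in\cA$, then $d_1(x)=0$, and $x$ itself lies on one of the lines. Otherwise we use
\[ r(x)^{-\beta}\le\sum_jj\,d_j(x)^{-\beta}\qquad\text{and}\qquad\sum_j(j/n)^{1/4}<7 . \]
These show that some $j$ satisfies $j\,d_j(x)^{-\beta}\ge\frac17(j/n)^{1/4}r(x)^{-\beta}$, that is, $r(x)\ge\eta_jd_j(x)$. One of the lines contains a point $x'$ with $\|x-x'\|\le5d_j(x)\cdot c\eta_j/10<c\,r(x)$. By Lemma~\ref{lem:margin}, $\act(x')=\act(x)$.

A line meets each of the $n$ balls of radius $C^{1/q}$ around the given points in an interval, so it carries at most $4n+1$ active sets. By \eqref{eq:subsets}, $\cZ_C^*$ is the minimum of $\cZ^*(S)+C(n-|S|)$ over all sets $S$ obtained in this way. Any barycenter of a minimizing $S$ is optimal.
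\end{proof}

\section{Lower bounds for norms given by an oracle}\label{sec:oracle}

We now let an algorithm know $\cA\subseteq\R^3$, $C$ and $\varepsilon$, and allow it unlimited computation. The norm is promised to lie between $\frac12|\cdot|$ and $2|\cdot|$. The algorithm may ask an oracle for
\begin{itemize}
\item[(a)] the norm of a vector,
\item[(b)] the intersection of a line with a ball of positive radius,
\item[(c)] the optimal value and some optimal solution of $(\Nam(S))$, for any collection $S$ of at most $n$ points in $\R^3$.
\end{itemize}
It may be randomized. For every oracle that answers correctly, it has to return $\cZ_C^*$ up to an additive error $\varepsilon$ with probability at least $\frac23$. By \eqref{eq:subsets}, $2^n$ queries always suffice. By Theorem~\ref{thm:smooth}, $O(n^{1+2/\beta})$ queries suffice for $(\beta,L)$-smooth norms.

\begin{lemma}\label{lem:local}
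Let $n\ge2$, and let $N$ be a norm that is differentiable away from the origin. For every query and every answer that is correct for $N$, there are at most $n$ nonzero vectors such that the answer is correct for each norm that agrees with $N$ in some neighborhood of these vectors.
\end{lemma}

\begin{proof}
This is clear for (a). For (b), translate the center of the ball to the origin. A norm is convex along the line. So we can take the endpoints of the intersection or, if it is empty, a minimizer of $N$ on the line.

For (c), let $x$ be the solution returned and take the nonzero vectors among $x-a$, $a\in S$. The norm near these vectors determines $f(x,S)$ and the gradient $g$ at $x$ of the sum of the terms with $a\ne x$. If $x\notin S$ or $q>1$, optimality means $g=0$. If $q=1$ and $x$ occurs $w\ge1$ times in $S$, it means $\max\{\langle g,u\rangle:N(u)\le1\}\le w$. In this case we add a unit vector $u$ that attains the maximum. For a norm that agrees with $N$ near $u$, this vector is still a local maximizer, hence a global one.
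\end{proof}

\begin{theo}\label{thm:oracle}
Let $q\ge1$. In the model above, the following bounds hold for the worst-case number of queries.
\begin{itemize}
\item[(i)] Every algorithm needs $2^{\Omega(n)}$ queries, already for $\log(1/\varepsilon)=O(n\log n)$.
\item[(ii)] There is an absolute constant $L_0$ such that for each fixed $0<\beta\le\frac1{96}$, every algorithm for $(\beta,L_0)$-smooth norms needs $\Omega(n^{1/(24\beta)-4})$ queries, already for $\log(1/\varepsilon)=O(\log n)$.
\end{itemize}
\end{theo}

\begin{proof}
\emph{The norms.} For given $m,B,\rho$ take patches for the digit functions and for one reward function. Give them different angles of the form $\frac\pi4+\frac{\nu}{100J}$ with $1\le\nu\le J$, and the width $\delta:=10^{-7}\rho/D^2$. The directions are at least $1/(200J)$ apart, so the family is compatible. Let $N_*$ be its norm if the reward map is zero. Let $N_\sigma$ be its norm if the reward map is the indicator of the word $\sigma$. We use the instance of Lemma~\ref{lem:main}, padded to $n$ points. It is the same for all these norms, and its optimal value is smaller by $\theta$ for each $N_\sigma$ than for $N_*$.

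Suppose that $N_\sigma(v)\ne N_*(v)$. Let $p$ and $s_v$ refer to the reward patch. By Lemma~\ref{lem:norm}(iv), $t\ne0$ and $s_v\in I_\sigma$. Moreover, the larger of the two norms is attained by a functional of the reward patch. So $|\langle p,v\rangle|\ge(1-\rho-3\delta)|v|\ge0.89|v|$, which forces $|t|\ge|v|/5$.
\medskip

\emph{Smoothing.} We use a standard regularization, see \cite[Section~3.4]{Sch}. Fix a smooth probability density $\omega$ on the $3\times3$ matrices that depends only on the Frobenius norm and is supported in its unit ball. Let $\tau:=\theta/(K'n)$ for a large constant $K'$. For each of our norms $N$ put
\[ \widetilde N(v):=\int N(v+\tau Yv)\,\omega(Y)\,dY . \]
This is a norm, and $|\widetilde N(v)-N(v)|\le2\tau|v|$. Thus $\widetilde N$ lies between $(1-2\rho)|\cdot|$ and $(1+2\rho)|\cdot|$. The optimal value changes by $O(\tau n)$, which is at most $\theta/10$ for large $K'$.

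By rotational invariance, $Yv$ is distributed like $|v|\,Ye_1$, and $Ye_1$ has a smooth density $\omega_1$ supported in the unit ball. Therefore
\[ \widetilde N(v)=(\tau|v|)^{-3}\int N(u)\,\omega_1\Bigl(\frac{u-v}{\tau|v|}\Bigr)\,du . \]
Differentiating under the integral shows that $\widetilde N$ is smooth away from the origin. For $\frac12\le|v|\le\frac32$ its second derivatives are $O(\tau^{-2})$, with an absolute constant.

The value $\widetilde N(v)$ depends only on the values $N(u)$ with $|u-v|\le\tau|v|$. If $N_\sigma(u)\neq N_*(u)$ for such a $u$, then $v$ satisfies $|t|\ge|v|/10$ and $|s_v-s_u|=O(\tau)\le b_m/12$. Hence $\widetilde N_\sigma=\widetilde N_*$ outside the cone
\[ \Gamma_\sigma:=\{v\ne0:\ |t|\ge|v|/10,\ \ |s_v-y_\sigma|\le b_m/3\}. \]
These $B^m$ cones are pairwise disjoint and closed in $\R^3\setminus\{0\}$.
\medskip

\emph{Counting queries.} Let $\varepsilon:=\theta/3$, so that no output is valid for both $\widetilde N_*$ and some $\widetilde N_\sigma$. Fix an oracle for $\widetilde N_*$, and let the oracle for $\widetilde N_\sigma$ give the same answer whenever that answer is correct. By Lemma~\ref{lem:local}, each query is answered differently for at most $n$ words $\sigma$.

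Suppose the algorithm asks at most $Q$ queries. For each outcome of its random choices, its run on $\widetilde N_\sigma$ differs from its run on $\widetilde N_*$ for at most $nQ$ words $\sigma$. On the other hand, for every $\sigma$ the two runs must differ with probability at least $\frac13$. Thus
\begin{equation}\label{eq:queries}
 Q\ge B^m/(3n).
\end{equation}

(i) Take $B=2$, $\rho=\frac1{10}$ and $m=\Theta(n)$. Then $\log(1/\theta)=O(n\log n)$, and \eqref{eq:queries} gives the claim.
\medskip

(ii) Take $m:=\lfloor(1/\beta-45)/8\rfloor$, $\rho:=1/B$ and $B=\Theta(n^{1/3})$, where the constants in $\Theta$ now depend on $m$. Then \eqref{eq:queries} gives $Q=\Omega(n^{m/3-1})$, and $\frac m3-1\ge\frac1{24\beta}-4$. Furthermore $D=\Theta(B)$, $\delta=\Theta(B^{-3})$ and $\theta=\Theta(B^{-2m-7})$. So $\log(1/\varepsilon)=O(\log n)$, and $\tau\ge B^{-2m-11}$ for large $n$.

It remains to check smoothness. In the rest of the proof all constants are absolute. For $|x|=|u|=1$ and $s>0$ let
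\[ \Delta(s):=\widetilde N(x+su)+\widetilde N(x-su)-2\widetilde N(x). \]
By homogeneity and the equivalence with $|\cdot|$, it suffices to show $\Delta(s)=O(s^{1+\beta})$. The triangle inequality gives $\Delta(s)\le3s$. Since $|x+su|+|x-su|\le2+s^2$, we also have $\Delta(s)\le2s^2+8\rho$. For $s\ge\sqrt\rho$ this yields $\Delta(s)\le\min\{3s,10s^2\}\le10s^{1+\beta}$.

Let $s\le\sqrt\rho$. As $\Delta$ is convex and $\Delta(0)=0$, we have $\Delta(s)\le10\sqrt\rho\,s$. The bound on the second derivatives gives $\Delta(s)=O(s^2/\tau^2)$. The geometric mean of these two bounds with weights $1-\beta$ and $\beta$ is
\[ O\bigl(s^{1+\beta}\rho^{(1-\beta)/2}\tau^{-2\beta}\bigr)=O\bigl(s^{1+\beta}B^{(\beta(8m+45)-1)/2}\bigr)=O(s^{1+\beta}), \]
because $\beta(8m+45)\le1$.
\end{proof}

\section{Discussion and outlook}

The following table collects what is now known about the number of problems without cutoff that have to be solved for $(\Nam_C)$. The lower bounds count all queries in the model of Section~\ref{sec:oracle}.

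\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
norms & upper bound & lower bound\\ \hline
all norms on $\R^2$ & $O(n^2)$, see \cite{MSS} & not treated here\\ \hline
$(1,L)$-smooth, $k\ge3$ & $O(n^k)$, Thm~\ref{thm:smooth} & not treated here\\ \hline
$(\beta,L_0)$-smooth, $k=3$, $\beta\le\frac1{96}$ & $O(n^{1+2/\beta})$, Thm~\ref{thm:smooth} & $\Omega(n^{1/(24\beta)-4})$, Thm~\ref{thm:oracle}\\ \hline
all norms on $\R^3$ & $2^n$, by \eqref{eq:subsets} & $2^{\Omega(n)}$, Thm~\ref{thm:oracle}\\ \hline
\end{tabular}
\end{center}

Theorems~\ref{thm:many} and~\ref{thm:np} show that the difficulty in the last row persists when the norm is fixed and known. That norm is built for the purpose and depends on $q$. Our lower bounds say nothing about the $\ell_p$ norms or about a fixed polyhedral norm. It would be interesting to know whether the problem is also NP-hard in $\R^3$ for polyhedral norms that are given in the input by an extended formulation.

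We have determined the exponents in the last two rows only up to constant factors. Finding the best constant in front of $1/\beta$ remains open, and so does the exact exponential growth rate of the number of optimal active sets.

\begin{thebibliography}{IKLM95}
\bibitem[BAB19]{BAB} S.~Barratt, G.~Angeris and S.~Boyd. Minimizing a sum of clipped convex functions. arXiv:1910.12342, 2019.
\bibitem[CDG06]{CDG} T.-H.~H. Chan, M.~Dinitz and A.~Gupta. Spanners with slack. In \emph{Proc.\ 14th European Symposium on Algorithms}, 2006.
\bibitem[DMW91]{DMW} Z.~Drezner, A.~Mehrez and G.~O. Wesolowsky. The facility location problem with limited distances. \emph{Transportation Science}, 25(3):183--187, 1991.
\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[HFS17]{HFS} K.~Huang, X.~Fu and N.~D. Sidiropoulos. On convergence of Epanechnikov mean shift. arXiv:1711.07441, 2017.
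\bibitem[IKLM95]{IKLM} C.~Icking, R.~Klein, N.-M. L\^e and L.~Ma. Convex distance functions in 3-space are different. \emph{Fundamenta Informaticae}, 22:331--352, 1995.
\bibitem[LJ19]{LJ} T.-Y. Liu and H.~Jiang. Minimizing sum of truncated convex functions and its applications. \emph{Journal of Computational and Graphical Statistics}, 28(1):1--10, 2019.
\bibitem[Mat02]{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem[MSS22]{MSS} R.~M\"uller, A.~Sch\"obel and D.~Schuhmacher. Location problems with cutoff. arXiv:2203.00910, 2022.
\bibitem[NT09]{NT} M.~Nasz\'odi and S.~Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. arXiv:0907.5223, 2009.
\bibitem[Sch14]{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem[She21]{She} V.~Shenmaier. On the complexity of the geometric median problem with outliers. arXiv:2112.00519, 2021.
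\bibitem[Yan78]{Yan} M.~Yannakakis. Node- and edge-deletion NP-complete problems. In \emph{Proc.\ 10th ACM Symposium on Theory of Computing}, pages 253--264, 1978.
\bibitem[Yar17]{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\end{thebibliography}

\end{document}
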